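\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\supp}{supp}

\begin{document}
\title{Optimal Consumption for Recursive Preferences with Local Substitution -- the Nonconcave Case under Certainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct the optimal consumption plans for recursive utility with local substitution without assuming that the aggregator is concave in either variable. The setting is deterministic, with a finite horizon, a constant interest rate and exponential memory. The aggregator is smooth, increasing in satisfaction and of linear growth in utility. It satisfies the sign condition of Li, Riedel and Yang, together with a two-point version of it that is void under strict concavity in satisfaction. We prove a global maximum principle and decouple the resulting forward-backward system, which has exactly one solution for each terminal level of satisfaction. Continuation utility increases with wealth at every date, and the optimal plan is unique for all but countably many levels of wealth. An example shows that there can be infinitely many exceptional levels.
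\end{abstract}

\section{Introduction}

Most of the theory of intertemporal choice rests on concavity, although natural models violate it. If the rate of time preference depends on consumption, as proposed by Uzawa \cite{U68}, the intertemporal aggregator is not jointly concave. If satisfaction has increasing returns over some range, the aggregator is not even concave in satisfaction alone. First order conditions may then have many solutions, and the optimal choice may jump as wealth varies.

Recursive utility in continuous time goes back to Epstein \cite{E87} and to Duffie and Epstein \cite{DE}. Hindy, Huang and Kreps \cite{HHK} replaced the rate of consumption by a level of satisfaction, so that consumption at one date is a close substitute for consumption at nearby dates. For concave felicity functions without recursion, the resulting choice problem was solved by Bank and Riedel under certainty \cite{BR00} and under risk \cite{BR01}.

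The closest earlier work is that of Li, Riedel and Yang \cite{LRY}, who joined the two models; we refer throughout to the arXiv version of their paper. For a jointly strictly concave aggregator $f$, they prove uniqueness of the optimum and a Kuhn-Tucker theorem. Their construction of the optimal plan, Theorem 4.3, needs in addition a constant interest rate, exponential memory, Inada conditions and a sign condition $\mathfrak Lf>0$. It also takes the unique solvability of a coupled forward-backward system as a hypothesis. The extension to risk by Li and Riedel \cite{LR} likewise assumes joint concavity, and its construction is conditional in the same way.

In this paper, we remove concavity, the Inada conditions and the solvability hypothesis from the construction theorem of \cite{LRY}. We keep its prices, its memory and the condition $\mathfrak Lf>0$. Where $f$ is not strictly concave in satisfaction, we add a two-point version of this condition. Under these hypotheses, stated in Assumption \ref{a1}, we prove the following.
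\begin{itemize}
\item Every optimal plan satisfies a global maximum principle in addition to the Kuhn-Tucker conditions (Theorem \ref{mp}).
\item For each terminal level of satisfaction, exactly one plan satisfies these conditions. It is computed by integrating backward in time, so the choice problem reduces to one in a single real variable. Consumption takes place on an interval and may include gulps at positive times (Theorem \ref{construction}).
\item The utility paths of optimal plans never cross, and they increase strictly with wealth. The optimal plan is unique for all but countably many levels of wealth (Theorem \ref{order}).
\item If $\partial_y^2f<0$, the Kuhn-Tucker conditions together with an area inequality are necessary and sufficient for optimality (Corollary \ref{area}).
\end{itemize}
The uniqueness statement is sharp in two respects. The exceptional set can be infinite, and uniqueness can fail at every level of wealth if the sign conditions hold only weakly. We do not treat risk, nor the general prices and memory weights allowed in Sections 2 and 3 of \cite{LRY}.

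The main idea is to let the agent pay for a ceiling on her undepreciated satisfaction and then move freely below it. She turns out never to use the freedom to move down. In the enlarged problem, however, two optimal plans can exchange their tails, and this leads to the ordering. Several ingredients are classical. Relaxed controls are treated in Warga \cite{W72}. Our two-point condition is a Lie bracket condition of the kind used in geometric control \cite{AS}, and it plays the role of increasing differences in Topkis \cite{T78}. The exchange of tails is the idea behind the crossing lemma of Aubry and Le Daeron \cite{AL}. Thresholds and monotone optimal paths in nonconcave growth models with one state variable are due to Skiba \cite{S78} and to Dechert and Nishimura \cite{DN}. Here there are two state variables, wealth and satisfaction, and the control is singular.

Section 2 sets up the problem and its relaxation. Section 3 derives the necessary conditions. Section 4 contains the construction, the uniqueness theorem and the examples. Two lemmas on the backward system are proved in the Appendix.

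\section{Problem formulation and relaxation}

Fix $T,\beta,y_0>0$ and $r\geq0$, and put $\rho=r+\beta$. A consumption plan is a nondecreasing, right-continuous function $C:[0,T]\to\mathbb R_+$, with $C_{0-}=0$. Integrals against $dC$ include the end points. The price, the level of satisfaction and the utility of a plan are
\[
\Psi(C)=\int_0^Te^{-rt}dC_t,\qquad
Y_t^C=y_0e^{-\beta t}+\beta\int_0^te^{-\beta(t-s)}dC_s,\qquad
U^C_t=\int_t^Tf(s,Y^C_s,U^C_s)ds.
\]
For initial wealth $w>0$, the problem is
\begin{equation}\label{P}
v(w)=\sup\{U_0^C:\Psi(C)\leq w\}.
\end{equation}

The sign condition of \cite{LRY} concerns the expression
\[
\mathfrak Lf=r\partial_yf+\partial_uf\,\partial_yf+\partial_{ty}f-\beta y\,\partial_y^2f-f\,\partial_{uy}f .
\]
Its two-point version, with the common arguments $(t,u)$ suppressed, is
\[
\mathfrak Bf(y_1,y_2)=\big[\rho f+\partial_tf-\beta y\,\partial_yf\big]_{y=y_1}^{y=y_2}
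+\partial_uf(y_1)f(y_2)-f(y_1)\partial_uf(y_2).
\]
The derivative of $\mathfrak Bf$ in $y_2$ at $y_2=y_1$ equals $\mathfrak Lf$. We call a pair $y_1<y_2$ a \emph{bridge} at $(t,u)$ if the graph of $f(t,\cdot,u)$ over $[y_1,y_2]$ lies on or below the chord joining its end points.

\begin{assumption}\label{a1}
\begin{description}
\item[(i)] The aggregator $f$ is of class $C^2$ on $[0,T]\times(0,\infty)\times\mathbb R$, and $|f|/(1+|u|)$ is bounded when $y$ ranges over a compact set.
\item[(ii)] There is a closed interval $J\ni0$, possibly $\mathbb R$, such that $f\geq0$ when $u$ is a finite left end point of $J$, and $f\leq0$ when $u$ is a finite right end point. For $u\in J$, we have $\partial_yf>0$ and $\mathfrak Lf>0$.
\item[(iii)] For $(t,u)\in[0,T]\times J$, we have $\mathfrak Bf(y_1,y_2)>0$ at every bridge $y_1<y_2$.
\end{description}
\end{assumption}

This assumption is in force unless we say otherwise.

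\begin{remark}\label{classes}
(i) If $f$ is strictly concave in $y$, there are no bridges and (iii) is void. In particular, Assumptions 2.1 and 4.1 of \cite{LRY} imply Assumption \ref{a1} with $J=\mathbb R$.

(ii) Let $f=a(t,u)h(t,y)+b(t,u)$ with smooth $a,b,h$. The last two terms of $\mathfrak Bf$ add up to $(a\partial_ub-b\partial_ua)(h(y_2)-h(y_1))$. Hence $\mathfrak Bf=\int_{y_1}^{y_2}\mathfrak Lf\,dy$, and (iii) follows from (ii) whatever the shape of $h$.

(iii) Consider Uzawa's aggregator $f=h(y)-\delta(y)u$ with $h<0<h'$, $h''<0$ and $\delta''\leq0<\delta'$. It is not jointly concave. With $J=(-\infty,0]$, it satisfies Assumption \ref{a1} as soon as $(r-\delta)h'+\delta'h-\beta yh''>0$, because $\mathfrak Lf$ exceeds this expression by $-u(r\delta'-\beta y\delta'')\geq0$.
\end{remark}

It is convenient to remove depreciation. Put
\[
X_t=e^{\beta t}Y_t^C=y_0+\beta\int_0^te^{\beta s}dC_s,\qquad g(t,a,u)=f(t,e^{-\beta t}a,u).
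\]
Plans correspond bijectively to nondecreasing, right-continuous paths $X\geq y_0$. We call $X_T$ the \emph{terminal level}. Integration by parts gives
\begin{equation}\label{cost}
\beta\Psi(C)=e^{-\rho T}(X_T-y_0)+\int_0^T\rho e^{-\rho t}(X_t-y_0)dt.
\end{equation}
In the new variable, $\mathfrak Bf$ becomes the antisymmetric function
\[
B(a,b)=(\rho+\partial_t)\big(g(b)-g(a)\big)+\partial_ug(a)g(b)-g(a)\partial_ug(b),
\]
and $L(a):=\partial_bB(a,b)|_{b=a}$ equals $e^{-\beta t}\mathfrak Lf$. Since $\partial_bB$ is continuous, the symmetric quotient $Q(a,b)=B(a,b)/(b-a)$ is continuous in $(t,u,a,b)$ when we set $Q(a,a)=L(a)$. For $u\in J$, our sign conditions say that
\begin{equation}\label{Q}
Q(a,b)>0\quad\text{if $a=b$, or if $a<b$ is a bridge of $g(t,\cdot,u)$.}
\end{equation}

A \emph{relaxed plan} $(x,\nu)$ consists of a ceiling $x\geq y_0$ and a measurable family $(\nu_t)$ of probability measures on $[y_0,x]$, defined up to a null set of times. No monotonicity is required. We write $g(t,\nu_t,u)=\int g(t,a,u)\nu_t(da)$, and similarly for derivatives of $g$. Price and utility are defined by
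\[
\beta\Psi(x,\nu)=e^{-\rho T}(x-y_0)+\int_0^T\rho e^{-\rho t}\!\int(a-y_0)\nu_t(da)\,dt,\qquad
U_t=\int_t^Tg(s,\nu_s,U_s)ds.
\]
The last equation has a unique solution by Assumption \ref{a1} (i). Comparison with the end points of $J$ shows that $U_t\in J$. We set
\[
D_t=\exp\Big(\int_0^t\partial_ug(s,\nu_s,U_s)ds\Big).
\]
An ordinary plan is identified with the relaxed plan $(X_T,(\delta_{X_t}))$, which has the same price and utility.

The difference of the utilities of two relaxed plans solves a linear equation. Therefore
\begin{equation}\label{diff}
\widetilde U_t-U_t=\int_t^T\exp\Big(\int_t^s\alpha_\tau d\tau\Big)\big[g(s,\widetilde\nu_s,U_s)-g(s,\nu_s,U_s)\big]ds,
\end{equation}
where $\alpha_s=\int_0^1\partial_ug(s,\widetilde\nu_s,U_s+\theta(\widetilde U_s-U_s))d\theta$. This formula shows that utility is strictly increasing in satisfaction, and it gives the first variations used below.

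For $w\geq0$, let $\bar v(w)$ be the supremum of $U_0$ over relaxed plans of price at most $w$.

\begin{proposition}\label{p1}
\begin{description}
\item[(1)] A sequence of relaxed plans with bounded ceilings has a subsequence along which $x_n\to x$ and $\nu^n_t(da)dt\to\nu_t(da)dt$ weakly, for some relaxed plan $(x,\nu)$. Under such convergence the prices converge, and $U^n\to U$ and $D^n\to D$ uniformly.
\item[(2)] The supremum $\bar v(w)$ is attained, $\bar v$ is strictly increasing, and every maximizer has price exactly $w$.
\end{description}
\end{proposition}

\begin{proof}
(1) The measures $\nu_t^n(da)dt$ live on a fixed compact rectangle, so a subsequence converges weakly. The limit has Lebesgue measure as its time marginal and is carried by $[0,T]\times[y_0,x]$. Disintegration gives $\nu$. The functions $U^n$ are uniformly bounded and uniformly Lipschitz. Every uniform limit point solves the equation for $U$, hence equals $U$. Convergence of $D^n$ and of the prices follows.

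(2) The budget constraint bounds the ceiling, so (1) gives a maximizer. Shifting $x$ and all $\nu_t$ upward by $\varepsilon$ raises the price by $\varepsilon/\beta$ and, by \eqref{diff}, strictly raises utility. This proves the other two assertions.
\end{proof}

\section{First order conditions and a maximum principle}

For a plan $C$, marginal utility per unit of expenditure at time $t$ is, as in \cite{LRY},
\[
\Phi_t=\beta e^{\rho t}\int_t^TD_s\,\partial_yf(s,Y^C_s,U^C_s)e^{-\beta s}ds
=\beta e^{\rho t}\int_t^TD_s\,\partial_ag(s,X_s,U_s)ds .
\]

\begin{theorem}\label{mp}
Let Assumption \ref{a1} hold and let $w>0$. Then $\bar v(w)=v(w)$, and the optimal relaxed plans are exactly the solutions of \eqref{P}. In particular, \eqref{P} has a solution. Every solution $C$ satisfies the following conditions for some $M>0$:
\begin{description}
\item[(i)] $\Psi(C)=w$;
\item[(ii)] $\Phi_t\leq M$ for all $t\in[0,T]$;
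\item[(iii)] $\int_0^T(M-\Phi_t)e^{-rt}dC_t=0$;
\item[(iv)] for almost every $t$, the level $Y^C_t$ maximizes
\[
y\mapsto D_tf(t,y,U^C_t)-\frac{\rho M}{\beta}e^{-rt}y\qquad\text{over }\ \big[y_0e^{-\beta t},\,Y_T^Ce^{\beta(T-t)}\big].
\]
\end{description}
\end{theorem}

Conditions (i)--(iii) are the Kuhn-Tucker conditions of \cite{BR00,LRY}. To handle (iv), put $\Lambda_t=\beta e^{\rho t}D_t/(\rho M)$ and
\[
H_t(a)=\Lambda_tg(t,a,U_t)-a,\qquad A_t=\mathop{\arg\max}_{a\in[y_0,x]}H_t(a).
\]
With $x=X_T$, condition (iv) says that $X_t\in A_t$. By right-continuity, it then holds for every $t<T$. This leads to the following backward system for $(\nu,U,\Lambda)$, with data $x>y_0$ and $\ell>0$:
\begin{equation}\label{S}
\begin{cases}
\dot U_t=-g(t,\nu_t,U_t),& U_T=0,\\
\dot\Lambda_t=\big(\rho+\partial_ug(t,\nu_t,U_t)\big)\Lambda_t,&\Lambda_T=\ell,\\
\nu_t(A_t)=1\quad\text{for almost every }t.
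\end{cases}
\end{equation}
Lemmas \ref{mono} and \ref{wellposed} show that \eqref{S} has exactly one solution. They also show that $\nu_t=\delta_{X_t}$, where $X_t=\max A_t$ is nondecreasing and right-continuous.

\medskip
\begin{proof}[Proof of Theorem \ref{mp}]
Let $(x,\nu)$ be an optimal relaxed plan. Since $\bar v(w)>\bar v(0)$, we do not have $\nu_t=\delta_{y_0}$ almost everywhere. Hence $x>y_0$ and
\[
M:=\frac1w\int_0^TD_t\int(a-y_0)\,\partial_ag(t,a,U_t)\,\nu_t(da)\,dt>0 .
\]
Let $(x,\widetilde\nu)$ be another relaxed plan with the same ceiling, and put $\nu^\varepsilon=\nu+\varepsilon(\widetilde\nu-\nu)$. Apply the dilation
\[
a\mapsto y_0+\frac{w}{\Psi(x,\nu^\varepsilon)}(a-y_0)
\]
to both $x$ and $\nu^\varepsilon$. The result has price $w$. By \eqref{diff}, the right derivative of its utility at $\varepsilon=0$ equals
\begin{multline*}
\int_0^TD_t\big[g(t,\widetilde\nu_t,U_t)-g(t,\nu_t,U_t)\big]dt-M\big(\Psi(x,\widetilde\nu)-\Psi(x,\nu)\big)\\
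=\frac{\rho M}{\beta}\int_0^Te^{-\rho t}\int H_t\,d(\widetilde\nu_t-\nu_t)\,dt .
\end{multline*}
This derivative is nonpositive. The choice $\widetilde\nu_t=\delta_{\max A_t}$ shows that $\nu_t(A_t)=1$ almost everywhere, so $(\nu,U,\Lambda)$ solves \eqref{S}.

By Lemma \ref{mono}, $\nu_t=\delta_{X_t}$ with $X$ nondecreasing and right-continuous. If $X_{T-}<x$, lowering the ceiling would give a maximizer of price less than $w$, contrary to Proposition \ref{p1}. So $X_{T-}=X_T=x$, and $(x,\nu)$ is an ordinary plan $C$. It follows that $\bar v(w)=v(w)$, that the two problems have the same solutions, and that (i) and (iv) hold.

Finally, let $\widetilde C$ be any plan of price $w$. Differentiate utility along $C+\varepsilon(\widetilde C-C)$. By \eqref{diff} and Fubini's theorem,
\[
\int_0^T\Phi_te^{-rt}d\widetilde C_t\leq\int_0^T\Phi_te^{-rt}dC_t=\int_0^TD_t\,\partial_ag(t,X_t,U_t)(X_t-y_0)dt=Mw .
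\]
The equalities give (iii). Taking for $\widetilde C$ a single gulp at time $t$ gives (ii).
\end{proof}

We call a nonzero plan \emph{extremal} if it satisfies (ii)--(iv) for some $M>0$. For any plan and any $M>0$, set $\phi_t=\Phi_t/M$ and $p_t=\Lambda_t\partial_ag(t,X_t,U_t)$. Then
\begin{equation}\label{phi}
\phi_t=\int_t^T\rho e^{-\rho(s-t)}p_sds,\qquad \dot\phi_t=\rho(\phi_t-p_t).
\end{equation}
Direct differentiation also gives
\begin{equation}\label{pinc}
\dot p_t=\Lambda_tL(X_t)>0\quad\text{on every interval on which $X$ is constant.}
\end{equation}

\begin{lemma}\label{KT}
If $f$ is concave in $y$ for $u\in J$, every nonzero plan satisfying (ii) and (iii) is extremal.
\end{lemma}

\begin{proof}
On $\supp dC$, the function $\phi$ attains its maximum $1$. Since $\phi_T=0$, the support lies in $[0,T)$. One-sided derivatives in \eqref{phi} give $p_t\geq1$ for $t\in\supp dC$, and also $p_{t-}\leq1$ if $t>0$. A gap $(s,t)$ between two points of the support would give $1\leq p_s<p_{t-}\leq1$ by \eqref{pinc}. So the support is an interval $[t_0,t_1]$.

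Before $t_0$ we have $X=y_0$ and $p\leq1$. On $(t_0,t_1)$ we have $p=1$. After $t_1$ we have $X=X_T$ and $p\geq1$. Since $H_t$ is concave and $\partial_aH_t(X_t)=p_t-1$, condition (iv) follows.
\end{proof}

\section{Construction and uniqueness of optimal consumption plans}

\subsection{Decoupling the forward-backward system}

Fix a terminal level $x>y_0$. We first determine the end of the consumption period, using only the constant path $X\equiv x$. Let $\widehat U$ be the utility of this path, and define
\begin{gather*}
E_t=\exp\Big(-\int_t^T\big(\rho+\partial_ug(s,x,\widehat U_s)\big)ds\Big),\qquad
F_t=\int_t^T\rho e^{-\rho(s-t)}E_s\,\partial_ag(s,x,\widehat U_s)ds,\\
q(t,a)=E_t\,\frac{g(t,x,\widehat U_t)-g(t,a,\widehat U_t)}{x-a},\qquad
\lambda_t=\min_{a\in[y_0,x]}q(t,a).
\end{gather*}
At $a=x$ the quotient is read as a derivative. The function $\lambda$ is continuous and positive, and $F_T=0$. Hence
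\begin{equation}\label{t1}
t_1=\max\big(\{0\}\cup\{t\in[0,T]:F_t\geq\lambda_t\}\big)
\end{equation}
satisfies $t_1<T$ and $F_{t_1}>0$.

Now solve \eqref{S} on $[0,T]$ with $\ell=1/F_{t_1}$. Let $C^x$ be the plan with path $X_t=\max A_t$, and put
\[
t_0=\inf\{t:X_t>y_0\},\qquad M(x)=\frac{\beta}{\rho\Lambda_0},\qquad W(x)=\Psi(C^x),\qquad V(x)=U_0^{C^x}.
\]
Every equation in this construction is integrated backward from known terminal values.

\begin{theorem}\label{construction}
Under Assumption \ref{a1}, for every $x>y_0$, the plan $C^x$ is the one and only extremal plan with terminal level $x$. Moreover, the following statements hold.
\begin{description}
\item[(1)] We have $\supp dC^x=[t_0,t_1]$, with $\Phi=M(x)$ on this interval and $\Phi<M(x)$ outside it.
\item[(2)] If there is a gulp at $t>0$, then $Y_{t-}<Y_t$ is a bridge. If $t_0<t<t_1$, its chord is tangent at both ends. Near every $t\in(t_0,t_1)$ at which there is no gulp and $\partial_y^2f(t,Y_t,U_t)<0$, we have
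\begin{equation}\label{rate}
dC^x_s=-\frac{\mathfrak Lf(s,Y_s,U_s)}{\beta\,\partial_y^2f(s,Y_s,U_s)}\,ds .
\end{equation}
\item[(3)] The map $x\mapsto C^x$ is weakly continuous. The functions $V$ and $W$ are continuous, and
\begin{equation}\label{bounds}
e^{-\rho T}(x-y_0)\leq\beta W(x)\leq x-y_0 .
\end{equation}
\item[(4)] The solutions of \eqref{P} are exactly the plans $C^x$ for which $x$ maximizes $V(x)$ subject to $W(x)=w$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{Step 1: $\lambda$ is strictly increasing.} Differentiation gives $\partial_tq(t,a)=E_tQ(a,x)$, with $Q$ evaluated at $(t,\widehat U_t)$. Let $t>0$ and let $a$ minimize $q(t,\cdot)$. Either $a=x$, or $a<x$ is a bridge by minimality of the slope. By \eqref{Q},
\[
\lambda_s\leq q(s,a)<q(t,a)=\lambda_t
\]
for $s<t$ close to $t$. Thus the minimum of $\lambda$ over a compact interval can be attained only at the left end point.

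\textbf{Step 2: $C^x$ is extremal and (1) holds.} If $(U_t,\Lambda_t)=(\widehat U_t,\ell E_t)$, then
\begin{equation}\label{top}
H_t(x)-H_t(a)=(\ell q(t,a)-1)(x-a),\qquad\text{so}\qquad x\in A_t\iff\ell\lambda_t\geq1 .
\end{equation}
By \eqref{t1} and continuity, $F_{t_1}\leq\lambda_{t_1}$, with equality if $t_1>0$. Step 1 therefore shows that $(\delta_x,\widehat U,E/F_{t_1})$ solves \eqref{S} on $[t_1,T]$. By Lemma \ref{wellposed}, $X=x$ and $\phi=F/F_{t_1}$ on this interval. On $(t_1,T]$ we have $F<\lambda\leq q(\cdot,x)$, so $\dot F=\rho(F-q(\cdot,x))<0$. Hence $\phi_{t_1}=1$ and $\phi<1$ after $t_1$.

Suppose that $X_t=x$ for some $t<t_1$. Then $X=x$ on $[t,T]$, and \eqref{top} gives $\lambda_t\geq F_{t_1}=\lambda_{t_1}$, contrary to Step 1. Consequently, $y_0<X<x$ on $(t_0,t_1)$. There $X_t$ is an interior maximizer of $H_t$, so $p=1$, and \eqref{phi} gives $\phi=1$ on $[t_0,t_1]$. By \eqref{pinc}, $X$ is constant on no subinterval of $(t_0,t_1)$. Thus $\supp dC^x=[t_0,t_1]$.

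On $[0,t_0)$, the maximizer is $y_0$, so $p\leq1$. By \eqref{pinc} the inequality is strict, and \eqref{phi} gives $\phi<1$ there. This proves (1), and with it (ii) and (iii). Condition (iv) holds by construction.

\textbf{Step 3: uniqueness.} Let $C$ be extremal with terminal level $x$, and let $\tau=\max\supp dC$. Then $\phi_\tau=1$ and $\tau<T$. On $[\tau,T]$ we have
\[
X=x,\qquad U=\widehat U,\qquad\Lambda=\Lambda_TE,\qquad\phi=\Lambda_TF.
\]
Hence $\Lambda_T=1/F_\tau$. For $t>\tau$, condition (ii), \eqref{top} and Step 1 give $F_t\leq F_\tau\leq\lambda_\tau<\lambda_t$. So $t_1\leq\tau$.

Suppose that $t_1<\tau$. Then $\tau>0$ and $\Lambda_T\lambda_\tau>1$. The quotient $(H_t(x)-H_t(a))/(x-a)$ is continuous on $[0,T]\times[y_0,x]$, and by \eqref{top} it is positive for $t=\tau$. Hence $A_t=\{x\}$ for all $t$ near $\tau$. Then $X$ is constant near $\tau$, which contradicts $\tau\in\supp dC$. So $\tau=t_1$ and $\Lambda_T=1/F_{t_1}$. Lemma \ref{wellposed} now gives $C=C^x$.

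\textbf{Step 4: proof of (2).} For $t>0$, both $X_{t-}$ and $X_t$ lie in $A_t$, so they form a bridge if they differ. For $t\in(t_0,t_1)$, both are interior maximizers, which gives the tangency.

If $X$ is continuous at $t\in(t_0,t_1)$ and $\partial_a^2g<0$ there, apply the implicit function theorem to $\Lambda_s\partial_ag(s,X_s,U_s)=1$. Near $t$, it expresses $X_s$ as a $C^1$ function of $(s,U_s,\Lambda_s)$. So $X$ is continuous near $t$, and then $U$, $\Lambda$ and $X$ are of class $C^1$. Differentiation gives $L(X_s)+\partial_a^2g\,\dot X_s=0$. Since $dC_s=\beta^{-1}e^{-\beta s}dX_s$, this is \eqref{rate}.

\textbf{Step 5: proof of (3) and (4).} The bounds \eqref{bounds} follow from \eqref{cost}. Let $x_n\to x>y_0$. The plans $C^{x_n}$ have bounded mass. Consider a subsequence converging weakly to a plan $C$. Then $X_T=x$, and $X^n\to X$ boundedly and almost everywhere. Therefore $U^n$, $D^n$ and $\Phi^n$ converge uniformly, and $M(x_n)=\max\Phi^n\to\max\Phi>0$.

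Conditions (ii) and (iii) pass to the limit. So does (iv), by comparing $X^n_t$ with $\min(a,x_n)$ for $a\in[y_0,x]$. Thus $C$ is extremal, and $C=C^x$ by Step 3. This proves (3). Statement (4) follows because solutions of \eqref{P} exist, exhaust the budget and are extremal, by Theorem \ref{mp}.
\end{proof}

\subsection{Monotonicity in wealth and uniqueness}

We call $w>0$ \emph{exceptional} if \eqref{P} has more than one solution. We say that $C^x$ is optimal if it solves \eqref{P} for $w=W(x)$.

\begin{theorem}\label{order}
Let Assumption \ref{a1} hold.
\begin{description}
\item[(1)] Let $C^x$ and $C^{x'}$ be optimal, with $x<x'$ and with utility paths $U$ and $U'$. Then $W(x)\leq W(x')$ and $U\leq U'$ on $[0,T]$. If $W(x)<W(x')$, then $U_t<U'_t$ for all $t\in[0,T)$.
\item[(2)] The set of exceptional levels of wealth is at most countable.
\item[(3)] If $C^x$ is not optimal, there are $x_-<x<x_+$ such that $C^{x_-}$ and $C^{x_+}$ are optimal for the same wealth.
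\item[(4)] There are no exceptional levels if and only if $W$ is strictly increasing. In that case, conditions (i)--(iv) of Theorem \ref{mp} are necessary and sufficient, and the solution of \eqref{P} is $C^{W^{-1}(w)}$.
\end{description}
\end{theorem}

\begin{proof}
(1) Write $w=W(x)$ and $w'=W(x')$, and let $X,X'$ be the two paths. Near $T$ we have $X=x<x'=X'$. By \eqref{diff}, $U_t<U'_t$ for $t<T$ close to $T$. If the utility paths do not meet in $[0,T)$, then $U<U'$ on $[0,T)$. In this case $w<w'$, since $v$ is strictly increasing.

Otherwise, let $\tau$ be the last time in $[0,T)$ with $U_\tau=U'_\tau$. Then $X'_\tau\leq x$. Indeed, $X'_\tau>x$ would give $X'>X$ on $[\tau,T]$, and hence $U'_\tau>U_\tau$. Exchange the tails of the two paths by setting
\[
Z=X'\mathbf 1_{[0,\tau)}+X\mathbf 1_{[\tau,T]},\qquad Z'=X\mathbf 1_{[0,\tau)}+X'\mathbf 1_{[\tau,T]}.
\]
We have $Z\leq x$ and $Z'\leq x'$. So $(x,\delta_Z)$ and $(x',\delta_{Z'})$ are relaxed plans, whether or not $Z$ and $Z'$ are monotone. Their prices add up to $w+w'$. Because $U_\tau=U'_\tau$, their utilities are $U'_0=\bar v(w')$ and $U_0=\bar v(w)$, respectively.

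Since $\bar v$ is strictly increasing, their prices are at least $w'$ and $w$, and hence equal to these numbers. Thus $(x,\delta_Z)$ is an optimal relaxed plan. By Theorem \ref{mp}, it is an extremal plan with terminal level $x$. By Theorem \ref{construction}, it equals $C^x$. Therefore $X'=X$ on $[0,\tau)$, and so $U'=U$ on $[0,\tau]$ and $w'=w$. On $(\tau,T)$ we have $U<U'$. This proves (1).

(2) An exceptional wealth $w$ has two solutions, which have different terminal levels by Theorem \ref{construction}. Assign to $w$ the open interval between these levels. By (1), the intervals assigned to different values of $w$ are disjoint. There are at most countably many of them.

(3) Let $O$ be the set of all $x>y_0$ for which $C^x$ is optimal. The function $v$ is lower semicontinuous, because a solution for $w$ multiplied by $w'/w$ is feasible for $w'$. Since $V$ and $W$ are continuous, $O=\{V\geq v\circ W\}$ is closed in $(y_0,\infty)$. By \eqref{bounds} and the existence of solutions, $O$ contains arbitrarily large points and points arbitrarily close to $y_0$.

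Thus a point $x\notin O$ has nearest neighbors $x_-<x<x_+$ in $O$. By (1), $W(x_-)\leq W(x_+)$. If the inequality were strict, (1) would place the terminal level of a solution for any intermediate wealth in $(x_-,x_+)$. This is impossible.

(4) Suppose that there are no exceptional levels. By (3), every $C^x$ is optimal. Then $W$ is injective, and it is nondecreasing by (1). Conversely, if $W$ is strictly increasing, exactly one extremal plan has price $w$, and Theorem \ref{mp} shows that it is the only solution.
\end{proof}

\begin{remark}
Under Assumptions 2.1 and 4.1 of \cite{LRY}, the solution is unique for every $w$ by Theorem 2.3 of that paper. So $W$ is continuous and strictly increasing, and the optimal plan can be found by bisection on $x$ between the bounds given by \eqref{bounds}.
\end{remark}

When $\partial_y^2f<0$, we can say exactly what must be added to the Kuhn-Tucker conditions. The answer has the form of Maxwell's area rule in thermodynamics.

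\begin{corollary}\label{area}
Let Assumption \ref{a1} hold, and suppose that $\partial_y^2f<0$ for $u\in J$. Then $C^x$ consists of a possible gulp at time $0$ and of consumption at the rate \eqref{rate} on $(t_0,t_1)$. The function $W$ is locally Lipschitz. A plan with terminal level $x$ solves \eqref{P} if and only if it satisfies (i)--(iii) of Theorem \ref{mp} and
\[
\int_x^{x'}M(\xi)\,dW(\xi)\leq0\qquad\text{for every $x'$ with $W(x')=w$,}
\]
where the integral is oriented. In particular, (i)--(iii) alone are sufficient for every $w$ if and only if $W$ is nondecreasing.
\end{corollary}

\begin{proof}
There are no bridges, so the first assertion follows from Theorem \ref{construction} (2). By Lemma \ref{KT}, the plans satisfying (i)--(iii) are the $C^x$ with $W(x)=w$.

By concavity, $\lambda=q(\cdot,x)$. Hence $\dot F=\rho(F-\lambda)$ and $\dot\lambda=EL(x)>0$, so $F-\lambda$ can cross zero only downward. It follows that $F_{t_1}=\max_tF_t$. This maximum is locally Lipschitz in $x$, because $F$ is of class $C^1$ in $x$. Since $\partial_a^2g<0$, the maximizer of $\Lambda g(t,a,u)-a$ over $[y_0,x]$ is locally Lipschitz in $(u,\Lambda,x)$, uniformly in $t$. Gronwall's inequality applied to \eqref{S} shows that $(X,U,\Lambda)$ is a locally Lipschitz function of $x$ in the supremum norm. Thus $V$, $W$ and $M$ are locally Lipschitz.

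Let $\Phi$ belong to $C^x$. By \eqref{diff}, (ii) and (iii), as $x'\to x$,
\begin{align*}
V(x')-V(x)&=\int_0^T\Phi_te^{-rt}\,d(C^{x'}-C^x)_t+O(|x'-x|^2)\\
&\leq M(x)\big(W(x')-W(x)\big)+O(|x'-x|^2).
\end{align*}
Letting $x'$ tend to $x$ from both sides, we get $dV/dx=M\,dW/dx$ almost everywhere. The integral in the statement is therefore $V(x')-V(x)$, and Theorem \ref{construction} (4) gives the characterization.

If $W$ is nondecreasing, it is constant between $x$ and $x'$, and the integral vanishes. Conversely, if every $C^x$ is optimal, then $W$ is nondecreasing by Theorem \ref{order} (1).
\end{proof}

\subsection{Explicit examples and sharpness}

We first show that ``countable'' cannot be replaced by ``finite'' in Theorem \ref{order}, even for a small perturbation of logarithmic felicity.

\begin{proposition}
There is a smooth aggregator that satisfies Assumption \ref{a1}, the Inada conditions and $\partial_y^2f<0$, is Lipschitz in $u$, and has infinitely many exceptional levels of wealth.
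\end{proposition}

\begin{proof}
Take $T=2$, $r=0$, $\beta=y_0=1$ and $J=\mathbb R$. Choose smooth functions $\zeta\not\equiv0$ and $k\geq0$ with compact support in $(0,1)$ such that
\[
\Delta:=\int_0^1\Big(\frac{k(t)\zeta_t^2}{(2-t)^2}-\dot\zeta_t^2\Big)dt>0 .
\]
For $n>\max k$, let
\[
f(t,y,u)=\ln y+\frac{k(t)}{n^2}\Big[1-\cos\Big(n\,\frac{u+1/2}{2-t}\Big)\Big],
\]
where the second term is zero for $t\geq1$. Then $|\partial_uf|<1$ and $\mathfrak Lf=(1+\partial_uf)/y>0$, so $f$ has the stated properties.

Let $c=e^{2\pi j/n}$ with an integer $j\geq1$. Consider the plan with a gulp $c-1$ at time $0$ and consumption at rate $c$ on $(0,1)$. Its satisfaction is $c$ on $[0,1]$ and $ce^{1-t}$ on $[1,2]$. Its utility on $[0,1]$ is $U_t=(2-t)\ln c-1/2$, because the second term of $f$ vanishes along this path. So does $\partial_uf$, and hence $D\equiv1$. We find
\[
\Phi_t=\frac1c\quad(0\leq t\leq1),\qquad \Phi_t=\frac{e^{t-1}(2-t)}{c}\leq\frac1c\quad(1\leq t\leq2).
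\]
By Lemma \ref{KT}, the plan is extremal. It is therefore $C^{x_j}$ with $x_j=ec$.

Now replace the satisfaction on $[0,1]$ by $c(1-\varepsilon\dot\zeta)$. The new consumption rate is $c(1-\varepsilon\dot\zeta-\varepsilon\ddot\zeta)$. It is positive for small $\varepsilon$, and the price is unchanged. The change $z$ in utility satisfies
\[
z_t=\int_t^1\Big(\ln(1-\varepsilon\dot\zeta_s)+\frac{k(s)}{n^2}\Big[1-\cos\frac{nz_s}{2-s}\Big]\Big)ds,\qquad t\in[0,1].
\]
Gronwall's inequality gives $z=O(\varepsilon)$. Substituting this bound gives $z=\varepsilon\zeta+O(\varepsilon^2)$, and substituting again gives $z_0=\varepsilon^2\Delta/2+O(\varepsilon^3)$. So $C^{x_j}$ is not optimal. By Theorem \ref{order} (3) and \eqref{bounds}, there is an exceptional wealth larger than $e^{-2}(x_j-1)$. Since $x_j\to\infty$, the exceptional set is unbounded.
\end{proof}

\begin{remark}
The strict sign conditions cannot be replaced by weak ones. Take $T=2$, $r=0$, $\beta=1$ and $f=h(t)y$. Let $h$ be smooth and nondecreasing, with $h=1$ on $[0,1]$ and $\int_1^2h(s)e^{1-s}ds=1$. Then $\mathfrak Lf=h'\geq0$ and $\mathfrak Bf\geq0$ at all bridges. Utility is affine in $C$, and $\Phi$ does not depend on the plan. We have $\Phi=1$ on $[0,1]$, and $\dot\Phi=\Phi-h$ gives $\Phi\leq1$ afterwards. For every $w$, all plans that spend $w$ during $[0,1]$ are optimal.
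\end{remark}

\begin{remark}
Gulps at positive times do occur. If $f$ is strictly convex in $y$, then $A_t\subset\{y_0,x\}$, so under Assumption \ref{a1} every optimal plan is a single gulp. For instance, $f=y^2$ satisfies the assumption when $r>\beta$, by Remark \ref{classes} (ii). Spending $w$ at time $t$ raises utility by
\[
\big[(y_0+\beta we^{\rho t})^2-y_0^2\big]\,\frac{e^{-2\beta t}-e^{-2\beta T}}{2\beta}.
\]
The logarithmic derivative of this expression at $t=0$ exceeds $\rho-2\beta/(1-e^{-2\beta T})$, which is positive for large $T$. The optimal gulp then takes place in $(0,T)$.
\end{remark}

\appendix
\section{Appendix}

We establish the two properties of the backward system \eqref{S} used above. Fix $x>y_0$, $\ell>0$ and $\sigma\in[0,T)$, and consider the system on $[\sigma,T]$. For any solution, $U$ and $\Lambda$ are Lipschitz, $U_t\in J$ and $\Lambda_t>0$. The correspondence $t\mapsto A_t$ has a compact graph.

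\begin{lemma}\label{mono}
For every solution of \eqref{S}, we have $\max A_s\leq\min A_t$ whenever $\sigma\leq s<t\leq T$. The path $X_t=\max A_t$ is nondecreasing and right-continuous, $X_{t-}=\min A_t$ for $t>\sigma$, and $\nu_t=\delta_{X_t}$ for almost every $t$.
\end{lemma}

\begin{proof}
The function $H_t^*=\max_{[y_0,x]}H_t$ is Lipschitz. Call $t\in(\sigma,T)$ regular if $U$, $\Lambda$ and $H^*$ are differentiable at $t$ and all three relations in \eqref{S} hold there. Almost every time is regular. At a regular time, for every $b\in[y_0,x]$,
\[
\dot H_t(b)=\Lambda_t\int\big[(\rho+\partial_t)g(b)+\partial_ug(a)g(b)-g(a)\partial_ug(b)\big]\nu_t(da),
\]
where $g$ and its derivatives are evaluated at $(t,\cdot,U_t)$.

If $b\in A_t$, the function $H^*-H(b)$ has a minimum at $t$, so $\dot H_t(b)=\dot H_t^*$. Integrate this equality against $\nu_t(db)$. The antisymmetric terms cancel, which leaves $\dot H^*_t=\Lambda_t\int(\rho+\partial_t)g\,d\nu_t$. Hence $G_t(b):=H_t(b)-H_t^*\leq0$ satisfies
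\begin{equation}\label{G}
\dot G_t(b)=\Lambda_t\int B(a,b)\,\nu_t(da)=\Lambda_t\int(b-a)Q(a,b)\,\nu_t(da)
\end{equation}
at every regular time and for every $b$.

Two distinct points of $A_t$ form a bridge. By \eqref{Q}, $Q>0$ on $A_t\times A_t$. At a regular time, the left side of \eqref{G} vanishes for $b=\max A_t$, which forces $\nu_t=\delta_{\max A_t}$. In the same way, $\nu_t=\delta_{\min A_t}$. So $A_t$ is a singleton at every regular time.

By continuity of $Q$ and compactness of the graph of $A$, every point of $[\sigma,T]$ has a neighborhood $I$, an interval, with the following property: $Q(a,b)$, evaluated at $(\tau,U_\tau)$, is positive for all $\tau\in I$ and all $a,b\in\bigcup_{s\in I}A_s$. Let $s<t$ belong to $I$, and let $b$ be the smallest element of $\bigcup_{\tau\in[s,t]}A_\tau$. By \eqref{G}, $G(b)$ is nonincreasing on $[s,t]$. It is nonpositive and vanishes somewhere in $[s,t]$, so $G_s(b)=0$. Hence $\min A_s=b\leq\min A_t$. For the largest element of the same union, $G$ is nondecreasing and vanishes at $t$. This gives $\max A_s\leq\max A_t$.

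Thus $\min A$ and $\max A$ are locally nondecreasing, and hence nondecreasing. For arbitrary $s<t$, choose a regular time $\tau\in(s,t)$. Then
\[
\max A_s\leq\max A_\tau=\min A_\tau\leq\min A_t.
\]
Both one-sided limits of $X$ at $t$ belong to $A_t$. The last inequality identifies them as $\min A_t$ from the left and $\max A_t$ from the right.
\end{proof}

\begin{lemma}\label{wellposed}
System \eqref{S} has exactly one solution on $[\sigma,T]$.
\end{lemma}

\begin{proof}
For existence, divide $[0,T]$ into $n$ equal intervals and proceed backward from $(U^n_T,\Lambda^n_T)=(0,\ell)$. At the right end of each interval, choose a maximizer of the current function $H^n$. Keep $X^n$ equal to it throughout the interval, and solve the two differential equations with $\nu^n=\delta_{X^n}$.

The pairs $(U^n,\Lambda^n)$ are uniformly bounded and uniformly Lipschitz. Hence $\max H^n_t-H^n_t(X^n_t)=O(1/n)$ uniformly in $t$. Note that $\Lambda^n_t=\ell e^{-\rho(T-t)}D^n_t/D^n_T$. By Proposition \ref{p1} (1), a subsequence converges to a triple $(\nu,U,\Lambda)$ that solves the differential equations and satisfies
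\[
\int_0^T\!\!\int\big(\max H_t-H_t(a)\big)\nu_t(da)\,dt=0.
\]
This triple solves \eqref{S}.

For uniqueness, consider two solutions, with nondecreasing paths $X$ and $\widetilde X$ as in Lemma \ref{mono}. Let $\tau$ be the smallest time such that $(U,\Lambda)=(\widetilde U,\widetilde\Lambda)$ on $[\tau,T]$, and suppose that $\tau>\sigma$. The sets of maximizers agree at $\tau$, so
\[
X_{\tau-}=\widetilde X_{\tau-}=\min A_\tau=:a_* .
\]
For almost every $t$, the time derivative of $\partial_bH_t(b)$ is $\Lambda_t\partial_bB(X_t,b)$. As $t\uparrow\tau$ and $b\to a_*$, it tends to $\Lambda_\tau L(a_*)>0$. The same holds for $\widetilde H$. Hence both time derivatives are at least some constant $c>0$ when $t<\tau$ is close to $\tau$ and $b$ is close to $a_*$.

For small $\varepsilon>0$, put $I=(\tau-\varepsilon,\tau)$ and $d=\int_I|X_t-\widetilde X_t|dt$. On $I$, both paths take values in $[a_*-\omega(\varepsilon),a_*]$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Gronwall's inequality, applied backward from $\tau$, bounds $|U-\widetilde U|+|\Lambda-\widetilde\Lambda|$ on $I$ by a constant times $d$. Therefore
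\[
|\partial_bH_t(b)-\partial_b\widetilde H_t(b)|\leq Kd,\qquad t\in I,\ b\in[y_0,x],
\]
with $K$ independent of $\varepsilon$.

Let $s<t$ in $I$ satisfy $X_t<\widetilde X_s$. Since $X_t$ maximizes $H_t$ and $\widetilde X_s$ maximizes $\widetilde H_s$,
\[
0\geq\int_{X_t}^{\widetilde X_s}\big(\partial_bH_t(b)-\partial_b\widetilde H_s(b)\big)db\geq(\widetilde X_s-X_t)\big(c(t-s)-Kd\big).
\]
So $t-s\leq Kd/c$. It follows that, for each $b$, the set $\{t\in I:X_t<b<\widetilde X_t\}$ has diameter at most $Kd/c$. The same holds with $X$ and $\widetilde X$ exchanged. Integrating over $b$ and using Fubini's theorem, we obtain
\[
d\leq\frac{2K\omega(\varepsilon)}{c}\,d .
\]
For small $\varepsilon$ this forces $d=0$. Then the two solutions agree on $I$, which contradicts the choice of $\tau$. Hence $\tau=\sigma$. The sets $A_t$ of the two solutions agree on $[\sigma,T]$, and so do their paths.
\end{proof}

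\begin{thebibliography}{99}
\bibitem{AS} Agrachev, A.A. and Sachkov, Y.L. (2004). Control Theory from the Geometric Viewpoint. Springer.
\bibitem{AL} Aubry, S. and Le Daeron, P.Y. (1983). The discrete Frenkel-Kontorova model and its extensions I. Physica D, 8, 381--422.
\bibitem{BR00} Bank, P. and Riedel, F. (2000). Non-time additive utility optimization -- the case of certainty. Journal of Mathematical Economics, 33, 271--290.
\bibitem{BR01} Bank, P. and Riedel, F. (2001). Optimal consumption choice with intertemporal substitution. Annals of Applied Probability, 11, 750--788.
\bibitem{DN} Dechert, W.D. and Nishimura, K. (1983). A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. Journal of Economic Theory, 31, 332--354.
\bibitem{DE} Duffie, D. and Epstein, L.G. (1992). Stochastic differential utility. Econometrica, 60, 353--394.
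\bibitem{E87} Epstein, L.G. (1987). The global stability of efficient intertemporal allocations. Econometrica, 55, 329--355.
\bibitem{HHK} Hindy, A., Huang, C.-F. and Kreps, D. (1992). On intertemporal preferences in continuous time: the case of certainty. Journal of Mathematical Economics, 21, 401--440.
\bibitem{LR} Li, H. and Riedel, F. (2024). Optimal consumption for recursive preferences with local substitution under risk. arXiv:2409.07799.
\bibitem{LRY} Li, H., Riedel, F. and Yang, S. (2024). Optimal consumption for recursive preferences with local substitution -- the case of certainty. Journal of Mathematical Economics, 110, 102932. arXiv:2211.07801.
\bibitem{S78} Skiba, A.K. (1978). Optimal growth with a convex-concave production function. Econometrica, 46, 527--539.
\bibitem{T78} Topkis, D.M. (1978). Minimizing a submodular function on a lattice. Operations Research, 26, 305--321.
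\bibitem{U68} Uzawa, H. (1968). Time preference, the consumption function, and optimum asset holdings. In: Wolfe, J.N. (ed.), Value, Capital and Growth. Edinburgh University Press, 485--504.
\bibitem{W72} Warga, J. (1972). Optimal Control of Differential and Functional Equations. Academic Press.
\end{thebibliography}

\end{document}
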